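# The Cost of Row Mixing in Structurally-Subsampled Unitary Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**—Some acquisition systems cannot read individual rows of a unitary matrix $U$, and instead read randomly signed sums over blocks of $k$ rows. Existing restricted isometry guarantees for these "structurally-subsampled" matrices depend on $U$ only through its coherence. They do not tell us how a given $U$ performs with mixing, relative to the same $U$ without it. In this paper, we determine this cost up to constants. Among $p\times p$ unitary matrices of coherence at most $\mu\le\sqrt{\log p}$, the largest factor by which mixing $k\ge2$ rows can increase the number of measurements needed for restricted isometry of order $S$ is $\Theta(\mu^2+\min\{k,\log S\})$. Thus the cost is bounded by a function of $k$ for every incoherent matrix, while for other matrices it can reach $\log p$ already at $k=2$. The upper bound rests on an information-theoretic argument that turns a one-sided estimate into a two-sided one. As an application, we bound the number of pilots needed for a multiple-antenna OFDM channel in terms of the number needed for one antenna.

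## I. INTRODUCTION

### A. Background

Let $\Sigma_S$ denote the set of complex unit vectors with at most $S$ nonzero entries. Many recovery guarantees in compressive sensing are derived from the following property.

*Definition 1:* A matrix $A$ has the *restricted isometry property* (RIP), written $A\in RIP(S,\delta)$, if $\big|\|Ax\|_2^2-1\big|\le\delta$ for all $x\in\Sigma_S$.

If an $n\times L$ matrix belongs to $RIP(S,1/2)$ and $2\le S\le\sqrt L$, then
$$n\ge c_0S\log L \tag{1}$$
for an absolute constant $c_0>0$ [2, Corollary 10.8]. Random rows of a $p\times p$ unitary matrix $U$ come within logarithmic factors of this limit when the *coherence* $\mu_U=\sqrt p\max_{i,j}|u_{i,j}|$ is bounded [3]–[5]. For $\mu_U=1$, Burstein, Iosevich and Krause [6] recently showed that $O(S\log S\log(ep/S))$ rows suffice, which matches the lower bound for Walsh matrices [7].

Motivated by multiple-antenna channels and sub-Nyquist sampling, Bajwa, Sayeed and Nowak [1] introduced the following variant.

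*Definition 2:* Let $p=mk$, and split $U$ into blocks $U_1,\dots,U_m$ of $k$ consecutive rows. Let $\varepsilon_1,\dots,\varepsilon_m$ be independent and uniform in $\{\pm1\}^k$, and let $\Omega$ be a uniformly random $N$-element subset of $\{1,\dots,m\}$. The *structurally-subsampled* matrix $A_{k,N}$ has rows
$$\sqrt{m/N}\;\varepsilon_b^{\mathsf T}U_b,\qquad b\in\Omega.$$

The case $k=1$ is ordinary subsampling. It is shown in [1] that $O(\mu_U^2S\log^3p\log^2S)$ rows suffice for the RIP, which exceeds the bound of [4] by a factor of $\log p$. The authors of [1] ask whether this factor is real, and suggest that the true loss is a function of $k$.

### B. The Cost of Row Mixing

That suggestion arises from comparing two guarantees, each of which must accommodate the worst matrix of a given coherence. An acquisition system, however, comes with one particular $U$, which may be much better than the worst. We therefore ask:

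> If $n$ random rows of a given $U$ have the RIP, how many mixed rows of the same $U$ are needed?

*Definition 3:* For fixed $S$ and $\delta$, let $n_k(U)$ be the least integer such that $A_{k,N}\in RIP(S,\delta)$ with probability at least $1/2$ whenever $n_k(U)\le N\le p/k$. The *cost of mixing* is $n_k(U)/n_1(U)$.

### C. Main Results

*Theorem 1:* Let $U$ be any $p\times p$ unitary matrix, let $p=mk$ and $2\le S\le\sqrt p$, and define
$$\Lambda=\min\{\mu_U^2,\log p\}+\min\{k,\log S\}.$$
Suppose that $A_{1,n}\in RIP(S,1/2)$ with probability at least $1-p^{-1}$. If $\mu_U^2\le\log p$, then probability $1/2$ is enough. Then, for every $\delta\in(0,1)$, we have $A_{k,N}\in RIP(S,\delta)$ with probability at least $1-p^{-1}$ whenever
$$c_1\delta^{-9}\Lambda n\le N\le m,$$
where $c_1$ is an absolute constant.

Neither term of $\Lambda$ can be improved.

*Theorem 2:* For each $\delta\in(0,1/2]$ there are $c_2,c_3,p_0>0$ with the following property. Let $p=mk\ge p_0$, where $m-1$ is a prime congruent to $3$ modulo $4$. Let $2\le k,S\le p^{1/20}$ and $1\le\mu^2\le\log p$. Then there is a unitary $U$ with $\mu_U\le\mu$ such that

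(i) $A_{1,n}\in RIP(S,\delta)$ with probability at least $0.9$ whenever $c_2S\log p\le n\le p$;

(ii) $A_{k,N}\notin RIP(S,\delta)$ with probability at least $0.9$ for some $N$ with $c_3(\mu^2+\min\{k,\log S\})S\log p\le N\le m$.

In the range of Theorem 2, the two results together give
$$\sup_{U:\ \mu_U\le\mu}\ \frac{n_k(U)}{n_1(U)}=\Theta\big(\mu^2+\min\{k,\log S\}\big), \tag{2}$$
with constants that depend only on $\delta$.

*Remark 1:* For bounded coherence, the suggestion of [1] thus holds matrix by matrix, and the correct function of $k$ is linear. Without bounded coherence, this version of it fails at $k=2$.

*Remark 2:* At confidence $1-p^{-1}$, Theorem 1 bounds the cost by $O(\log p)$ for *every* unitary matrix. This is attained with $\mu_U=1$ when $k\ge\log p$ and $S=\lfloor p^{1/20}\rfloor$, because our example of coherence one satisfies (i) with probability $1-p^{-1}$.

Theorem 1 follows from a general criterion, which needs some notation. Write $[V]_S$ for the sum of the $S$ largest squared column norms of a matrix $V$, so that $\|Vx\|_2^2\le[V]_S$ on $\Sigma_S$. Define $\kappa_k=m\max_b[U_b]_S$, and note that
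$$S\le\kappa_k\le\kappa_1\le\mu_U^2S.$$
For $q\in(0,1]$, let $\chi^{(q)}$ be the random variable in $\{0,\dots,k\}$ with
$$\Pr(\chi^{(q)}>j)=q2^{-j},\qquad j=0,\dots,k-1.$$
Subscripts on $\chi^{(q)}$ indicate independent copies. For $0<r\le m$, define
$$B(r)=\mathbb E\sup_{x\in\Sigma_S}\sum_{b=1}^m\chi_b^{(r/m)}\,m\|U_bx\|_2^2.$$
Multiplying $\chi^{(q)}$ by an independent Bernoulli$(t)$ variable gives $\chi^{(tq)}$. Hence $B(r)/r$ is nonincreasing, by Jensen's inequality.

*Theorem 3:* Let $U$ have $p=mk\ge2$ rows and orthonormal columns. Suppose that $B(r)\le Kr$ for some $r$ and some $K\ge1$. Then, for every $\delta\in(0,1)$, we have $A_{k,N}\in RIP(S,\delta)$ with probability at least $1-p^{-1}$ whenever
$$C_K\delta^{-9}(r+\kappa_k\log p)\le N\le m,$$
where $C_K$ depends only on $K$.

### D. Organization

Section II proves Theorems 3 and 1, and Section III proves Theorem 2. Section IV treats multiple-antenna channel estimation, and Section V discusses limitations and related work. Logarithms are natural, and $c,C$ denote positive absolute constants that may change between occurrences.

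## II. PROOF OF THE UPPER BOUND

We first fix the blocks and consider only the signs. Let $V_1,\dots,V_{N_0}$ be matrices with $k$ rows and at most $p$ columns, and suppose that $[V_i]_S\le\theta_0$ for all $i$. Define
$$e_i(x)=\|V_ix\|_2^2,\qquad M(q)=\mathbb E\sup_{x\in\Sigma_S}\sum_i\chi_i^{(q)}e_i(x).$$
Let $\varepsilon_i\in\{\pm1\}^k$ and $\sigma_i\in\{\pm1\}$ be independent and uniform, and set
$$Z=\sup_{x\in\Sigma_S}\Big|\sum_i\sigma_i|\varepsilon_i^{\mathsf T}V_ix|^2\Big|.$$

*Proposition 1:* Let $0<\alpha\le1/4$ and $h=\alpha\log(1/\alpha)$. If
$$M(\alpha^2)\le\alpha^2\quad\text{and}\quad\theta_0\log p\le\alpha^4, \tag{3}$$
then $\Pr(Z>C\sqrt h)\le p^{-8}$.

The proof describes the maximizer $x$ through noisy messages that disclose little about the signs. First, we locate the blocks that carry the energy of $x$. Second, we predict $V_ix$ on those blocks. Third, we show that the prediction errors remain small after mixing. The predictions are nearly independent of the signs, so their contribution to $Z$ is small as well.

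We assume (3) throughout that proof. Since $M(q)/q$ is nonincreasing, $M(q)\le q$ for all $q\ge\alpha^2$. In particular, $\sum_ie_i(x)\le M(1)\le1$.

Put $\theta_s=2^{-s}\theta_0$ for $0\le s\le s_0$, where $s_0$ is so large that $kN_0\theta_{s_0}\le\alpha$. The letter $a$ always denotes a pair $(s,i)$, and pairs are ordered lexicographically. Give $a$ the weight $w_a=\theta_s$, write $w(J)=\sum_{a\in J}w_a$, and define
$$F(x)=\{(s,i):\theta_s/2<e_i(x)\le\theta_s\}.$$
Then $w(F(x))\le2$. We need two auxiliary inequalities.

*Lemma 1:* Let $(T_a)$ be nonnegative and adapted to a filtration. Suppose that, given the past, each $T_a$ is stochastically dominated by $\chi^{(q)}$. Then every random $x\in\Sigma_S$ satisfies
$$\mathbb E\sum_{a\in F(x)}w_aT_a\le4M(q).$$

*Proof:* See the Appendix. ∎

*Lemma 2:* Let $c_a\in\mathbb C$ be predictable and $d_a\in\mathbb C^k$ adapted. Suppose that $\mathbb E[\exp(\operatorname{Re}v^{\mathsf H}d_a)\mid\text{past}]\le\exp(\|v\|_2^2)$ for all $v\in\mathbb C^k$. Then every random $x\in\Sigma_S$ satisfies
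$$\mathbb E\Big|\sum_ac_ad_a^{\mathsf H}V_ix\Big|\le C\Big(\theta_0\log p\cdot\mathbb E\sum_a|c_a|^2\Big)^{1/2}.$$

*Proof:* See the Appendix. ∎

Let $\omega$ denote the collection of all the signs, and fix an event $E$ for $\omega$ of probability at least $p^{-8}$. Until Proposition 1 has been proved, we take $\omega$ to be *uniform on $E$*, and we let $x=x(\omega)$ attain the supremum in $Z$.

Messages are sent sequentially in rounds $s=0,\dots,s_0$. Each is drawn from a law $P$ that may depend on $\omega$ and on earlier messages. We also assign it a reference law $Q$ that depends on earlier messages only. Its *price* is $\mathbb E\,\mathrm{KL}(P\|Q)$, where $\mathrm{KL}$ is relative entropy. The price bounds the mutual information between the message and $\omega$, given the earlier messages. The *total price* $\mathcal P$ is the sum of all prices, with those of round $s$ multiplied by $\theta_s$.

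Let $\mathcal G_s$ be generated by the messages of rounds $0,\dots,s$. Let $D_s$ be the expected relative entropy of the law of $\omega$ given $\mathcal G_s$, with respect to the uniform law on all signs. By the chain rule, $D_s$ is at most $8\log p$ plus the prices in those rounds. Summing a geometric series gives
$$\mathcal D:=\sum_s\theta_sD_s\le16\theta_0\log p+2\mathcal P. \tag{4}$$

*Lemma 3 (Location):* There are messages of total price at most $Ch$, and disjoint $\mathcal G_s$-measurable index sets $I_s$, such that $e_i(x)\le\theta_s$ for $i\in I_s$ and
$$\mathbb E\sum_s\theta_s|I_s|\le\frac C\alpha,\qquad k\,\mathbb E\sum_{i\notin\bigcup_sI_s}e_i(x)\le C\alpha. \tag{5}$$

*Proof:* Write $F=F(x)$. Round $s$ contains three kinds of messages, in the order below.

*Step 1.* For each $a=(s,i)$, send a bit $Y_a$ that is Bernoulli$(\alpha)$ if $a\in F$ and Bernoulli$(\alpha^2)$ otherwise. With reference law Bernoulli$(\alpha^2)$, the total price is at most $h\,\mathbb Ew(F)\le2h$. Define
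$$\pi_a=\Pr(a\in F\mid Y_{<a}),\qquad J=\{a:\pi_a>\alpha\},\qquad F'=F\setminus J.$$
Markov's inequality gives $\mathbb Ew(J)\le2/\alpha$. Given $Y_{<a}$, the bit $Y_a1_{\{a\notin J\}}$ has mean at most $2\alpha^2$. Lemma 1 therefore yields
$$\alpha\,\mathbb Ew(F')=\mathbb E\sum_{a\in F}w_aY_a1_{\{a\notin J\}}\le8\alpha^2,$$
so that $\mathbb Ew(F')\le8\alpha$.

*Step 2.* Let $q_*=\alpha2^{-k}$. Send a bit $Y'_a$ that equals $1$ if $a\in F'$ and is Bernoulli$(q_*)$ otherwise. Define
$$\pi'_a=\Pr(a\in F'\mid Y'_{<a}),\qquad \rho_a=\Pr(Y'_a=1\mid Y'_{<a})=q_*+(1-q_*)\pi'_a.$$
Let $\ell_a$ be the number of $j\in\{0,\dots,k-1\}$ with $\rho_a\le\alpha2^{-j}$. Given $Y'_{<a}$, the variable $Y'_a\ell_a$ is dominated by $\chi^{(\alpha)}$. Lemma 1 gives
$$\mathbb E\sum_{a\in F'}w_a\ell_a\le4\alpha. \tag{6}$$

Use the reference law Bernoulli$(\tilde\rho_a)$, where $\tilde\rho_a=\min\{\rho_a,1/2\}\ge\alpha2^{-\ell_a}$. If $a\in F'$, the relative entropy is at most $\log(1/\alpha)+\ell_a$. Otherwise it is at most $\log\frac{1-q_*}{1-\tilde\rho_a}\le2\pi'_a$. The total price is therefore at most $Ch$.

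Put $J'=\{a:Y'_a=1,\ \ell_a<k\}$. If $\ell_a<k$, then $\rho_a>2q_*$ and hence $\rho_a\le2\pi'_a$. Also, every $a\in F'\setminus J'$ has $\ell_a=k$. Using (6), we obtain
$$\mathbb Ew(J')\le16\alpha,\qquad \mathbb Ew(F'\setminus J')\le4\alpha/k. \tag{7}$$

*Step 3.* Let $O_s$ be the set of indices $i$ for which $s$ is the first scale with $(s,i)\in J\cup J'$. This set is determined by the messages already sent, and $\mathbb E\sum_s\theta_s|O_s|\le C/\alpha$. Send
$$O'_s=\{i\in O_s:e_i(x)>\theta_s\},$$
and put $I_s=O_s\setminus O'_s$.

Each $i\in O'_s$ has a pair in $F'\setminus J'$ at an earlier scale, so $\sum_s\theta_s|O'_s|\le w(F'\setminus J')$. Let the reference law give a subset $O\subset O_s$ probability $\alpha^{2|O|}(1+\alpha^2)^{-|O_s|}$. The total price is at most
$$\mathbb E\sum_s\theta_s\big(2|O'_s|\log(1/\alpha)+\alpha^2|O_s|\big)\le Ch.$$

Finally, if $(s,i)\in F\cap(J\cup J')$, then $i\in I_{s'}$ for some $s'\le s$. Thus an index outside $\bigcup_sI_s$ either has a pair in $F'\setminus J'$ or satisfies $e_i(x)\le\theta_{s_0}$. The second bound in (5) follows from (7) and the choice of $s_0$. ∎

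Define $f_a=1_{\{i\in I_s\}}V_ix$. Below, a complex Gaussian vector has independent $\mathcal N(0,1)$ real and imaginary parts. Each new family of messages is appended to the ends of the rounds, and the rules generating the earlier families are left unchanged.

*Lemma 4 (Prediction):* At an additional total price of at most $\alpha$, there are $\mathcal G_s$-measurable vectors $\hat f_a$, vanishing for $i\notin I_s$, such that
$$\|\hat f_a\|_2^2\le\theta_s,\qquad\mathbb E\sum_a\|\hat f_a\|_2^2\le1,\qquad\Delta:=\mathbb E\sum_a\|f_a-\hat f_a\|_2^2\le C\alpha.$$

*Proof:* Send $Y''_a=\sqrt{\alpha/\theta_s}\,f_a+g_a$, where the $g_a$ are fresh complex Gaussian vectors. With the law of $g_a$ as reference, the total price is $\frac\alpha2\mathbb E\sum_a\|f_a\|_2^2\le\alpha$. Let $\hat f_a$ be the conditional mean of $f_a$ given all messages preceding $Y''_a$. Jensen's inequality gives the first two bounds.

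The innovations
$$d_a=Y''_a-\sqrt{\alpha/\theta_s}\,\hat f_a=g_a+\sqrt{\alpha/\theta_s}\,(f_a-\hat f_a)$$
satisfy the hypothesis of Lemma 2, by Hoeffding's lemma and the bound $\|f_a\|_2^2\le\theta_s$. Take $c_a=\sqrt{\theta_s}\,1_{\{i\in I_s\}}$. By (3) and (5),
$$\sqrt\alpha\,\Delta=\mathbb E\sum_ac_ad_a^{\mathsf H}V_ix\le C(\alpha^4/\alpha)^{1/2}.$$
This proves the third bound. ∎

*Lemma 5 (Mixed residuals):* Let $r_a=f_a-\hat f_a$ and $z_a=\varepsilon_i^{\mathsf T}r_a$. Then $W:=\mathbb E\sum_a|z_a|^2\le Ch$.

*Proof:* For this proof only, append the messages
$$\tilde z_a=1_{\{i\in I_s\}}\big(z_a+8\sqrt{\theta_s}\,\gamma_a\big),$$
where the $\gamma_a$ are fresh complex Gaussian scalars. With the noise law as reference, their total price is $W/128$. By (4), we now have $\mathcal D\le Ch+W/64$.

Form a filtration as follows. In round $s$, first reveal all its messages. Then reveal the entries of the vectors $\varepsilon_i$, $i\in I_s$, one at a time. For $i\in I_s$, let $\eta_a\in\mathbb R^k$ list the conditional means of the entries of $\varepsilon_i$ just before they are revealed, and put $d_a=\varepsilon_i-\eta_a$. Set $\eta_a=d_a=0$ for $i\notin I_s$.

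By Hoeffding's lemma, the $d_a$ satisfy the hypothesis of Lemma 2. Moreover, a sign with mean $t$ has relative entropy at least $t^2/2$ with respect to a uniform sign. The chain rule, applied conditionally on $\mathcal G_s$, therefore gives
$$\mathbb E\sum_{i\in I_s}\|\eta_{(s,i)}\|_2^2\le2D_s. \tag{8}$$

Since $\gamma_a$ is independent of $z_a$ and $I_s$, we have
$$W=\mathbb E\sum_a\tilde z_a^*z_a=\mathbb E\sum_a\tilde z_a^*\eta_a^{\mathsf T}r_a+\mathbb E\sum_a\tilde z_a^*d_a^{\mathsf T}V_ix-\mathbb E\sum_a\tilde z_a^*d_a^{\mathsf T}\hat f_a.$$
The last term vanishes because $\tilde z_a$ and $\hat f_a$ are predictable. By Lemma 2 and (5), the middle term has modulus at most $C\alpha^2(W+1/\alpha)^{1/2}$.

For the first term, we use Cauchy–Schwarz, (8), the bound $\|r_a\|_2^2\le4\theta_s$, and the independence of $\gamma_a$ from $(z_a,r_a)$. Its modulus is at most
$$\begin{aligned}(2\mathcal D)^{1/2}\Big(\mathbb E\sum_a\frac{|\tilde z_a|^2\|r_a\|_2^2}{\theta_s}\Big)^{1/2}&\le\big(2\mathcal D(4W+128\Delta)\big)^{1/2}\\&\le16\mathcal D+\frac W8+4\Delta\le Ch+\frac{3W}8.\end{aligned}$$
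Since $W$ is finite, these estimates imply $W\le Ch$. ∎

*Proof of Proposition 1:* Keep only the messages of Lemmas 3 and 4, so that $\mathcal D\le Ch$. Let $f$ be a fixed vector with $\|f\|_2^2\le\theta$. For uniform signs, Khintchine's inequality shows that $T=|\varepsilon^{\mathsf T}f|^2/\theta$ satisfies $\mathbb ET^j\le(Cj)^j\|f\|_2^2/\theta$ for $j\ge1$. Hence, for $|\lambda|\le c$,
$$\log\mathbb Ee^{\lambda T}\le C\|f\|_2^2/\theta,\qquad\log\mathbb Ee^{\lambda\sigma T}\le C\lambda^2\|f\|_2^2/\theta.$$

Put $\hat y_a=\varepsilon_i^{\mathsf T}\hat f_a$. Conditionally on $\mathcal G_s$, apply the inequality $\mathbb E_P\phi\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^\phi$ to the sums over $I_s$, using $e^{|t|}\le e^t+e^{-t}$ for the signed sum. Summing over $s$ gives, for $0<\lambda\le c$,
$$\mathbb E\sum_a|\hat y_a|^2\le C(1+\mathcal D),\qquad\mathbb E\Big|\sum_a\sigma_i|\hat y_a|^2\Big|\le\frac{\mathcal D+2\theta_0}\lambda+C\lambda.$$
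With $\lambda=c\sqrt h$, the second bound is $C\sqrt h$.

For $i\in I_s$, we have $\varepsilon_i^{\mathsf T}V_ix=\hat y_a+z_a$. Replacing the true values by $\hat y_a$ therefore costs at most $W+2(W\,\mathbb E\sum_a|\hat y_a|^2)^{1/2}\le C\sqrt h$. The remaining indices satisfy $|\varepsilon_i^{\mathsf T}V_ix|^2\le ke_i(x)$, so they contribute at most $C\alpha$ by (5).

We have shown that $\mathbb E[Z\mid E]\le C\sqrt h$ for every event $E$ of probability at least $p^{-8}$. With this same constant, the event $\{Z>C\sqrt h\}$ must have smaller probability. ∎

To pass to random blocks, we use the inequality for self-bounding functions [8, Theorem 6.12]. If $T$ is a supremum of linear forms in independent Bernoulli variables, with coefficients in $[0,1]$, then
$$\log\mathbb Ee^{\lambda T}\le(e^\lambda-1)\,\mathbb ET\qquad\text{for all }\lambda\in\mathbb R. \tag{9}$$

*Proof of Theorem 3:* First select the blocks by independent Bernoulli$(N/m)$ variables $\zeta_b$. Apply the preceding notation to the selected matrices $V_b=\sqrt{m/(4KN)}\,U_b$, with $\theta_0=\kappa_k/N$. Let $\alpha=c_K\delta^{9/4}$, where $c_K$ is so small that the bound $C\sqrt h$ of Proposition 1 is at most $\delta/(16K)$. If $C_K$ is large enough, then $\theta_0\log p\le\alpha^4$ and $\alpha^2N\ge r$.

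The quantity $M(\alpha^2)$ is now a function of $\zeta$, with mean $B(\alpha^2N)/(4KN)\le\alpha^2/4$. It is the supremum, over maps $\chi\mapsto x(\chi)\in\Sigma_S$, of the linear forms $\sum_b\zeta_b\,\mathbb E[\chi_be_b(x(\chi))]$. Their coefficients are at most $2\alpha^2\theta_0$. By (9) with $\lambda=1$,
$$\Pr\big(M(\alpha^2)>\alpha^2\big)\le e^{-1/(4\theta_0)}\le p^{-8}.$$
Proposition 1 then gives $\Pr(16KZ>\delta)\le2p^{-8}$.

For fixed $x\in\Sigma_S$, the squared norm of the measurement vector is $4K\sum_b\zeta_b|\varepsilon_b^{\mathsf T}V_bx|^2$. It has mean $1$ and variance at most $3\theta_0\le\delta^2/8$. Symmetrization for probabilities [9, Lemma 2.3.7] bounds the probability that the RIP fails by $4\Pr(16KZ>\delta)\le8p^{-8}$.

Finally, with the normalization fixed, failure of the upper inequality is an increasing event in $\Omega$, and failure of the lower inequality is a decreasing event. Since $N$ is a median of $\sum_b\zeta_b$, each is at most twice as likely under uniform sampling of $N$ blocks. The total failure probability is at most $32p^{-8}\le p^{-1}$. ∎

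It remains to estimate $B$. Let $B_0(t)$ be defined like $B(t)$, but with Bernoulli$(t/m)$ multipliers.

*Lemma 6:* Suppose that $B_0(n)\le Kn$ with $K\ge1$, and that $r=n\min\{k,1+\log\kappa_k\}\le m$. Then $B(r)\le CKr$.

*Proof:* Writing $\chi=\sum_{j<k}1_{\{\chi>j\}}$ gives $B(r)\le\sum_{j<k}B_0(r2^{-j})$. We have $B_0(t)\le Kt$ for $t\ge n$, and $B_0(t)\le\min\{Kn,\kappa_kt\}$ for $t\le n$. The terms with $r2^{-j}\ge n$ sum to at most $2Kr$, and those with $r2^{-j}<n/\kappa_k$ sum to at most $2n$. At most $\min\{k,1+\log_2\kappa_k\}$ terms remain, each bounded by $Kn$. ∎

*Proof of Theorem 1:* We may assume $n\le m$. By (1), $\kappa_1\log p\le C\mu_U^2n$. Each row is sampled with probability $n/p>p^{-1}$, so the hypothesis at confidence $1-p^{-1}$ also forces $\kappa_1\le3n/2$. Under either hypothesis, therefore,
$$\kappa_1\log p\le Cn\min\{\mu_U^2,\log p\}. \tag{10}$$

Select the rows $u_t^{\mathsf H}$ of $U$ by independent Bernoulli$(n/p)$ variables $\zeta_t$, and set
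$$T=\sup_{x\in\Sigma_S}\sum_t\zeta_t\,p|u_t^{\mathsf H}x|^2.$$
At most $n$ rows are selected with probability at least $1/2$. By monotonicity, $\Pr(T\le3n/2)\ge1/4$. Applying (9) to $T/\kappa_1$ with $\lambda=-1$ gives
$$\mathbb ET\le3n+3\kappa_1\le Cn. \tag{11}$$

Each block contains a selected row, independently, with probability at least $1-e^{-n/m}\ge n/(2m)$. Keep one uniformly chosen selected row from each such block. Given the set of these blocks, the row kept in block $b$ is uniform in that block, so the mean of $p|u_t^{\mathsf H}x|^2$ is $m\|U_bx\|_2^2$. Jensen's inequality gives $B_0(n/2)\le\mathbb ET\le Cn$.

Since $\kappa_k\le\mu_U^2S$ and $\mu_U^2\le p$, we have $\min\{k,1+\log\kappa_k\}\le C\Lambda$. The result follows from Lemma 6, (10) and Theorem 3. ∎

## III. PROOF OF THE LOWER BOUND

We first identify a structure that makes mixing expensive. We then give a condition under which ordinary subsampling attains (1), and construct matrices that combine the two.

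Let $\Gamma_b=(\mathbf 1^{\mathsf T}\varepsilon_b)^2/k$. For integers $1\le t\le k$, we have
$$\Pr(\Gamma_b\ge t/8)\ge11^{-t}. \tag{12}$$
To see this, split the signs into $t$ groups, each of size $g\ge k/(2t)$. By the Paley–Zygmund inequality and symmetry, the sum over a group is at least $\sqrt g/2$ with probability at least $3/32$.

*Lemma 7:* Suppose that $L$ columns of $U$ are constant on each block and have entries of modulus $p^{-1/2}$. Let $2\le S\le\sqrt L$. For every fixed $\Omega$ of size
$$N\le c\,S\log L\cdot\min\{k,\log S\},$$
the mixed matrix lies outside $RIP(S,1/2)$ with probability at least $1-L^{-1}$.

*Proof:* By (1), we may assume $N\ge c_0S\log L$. By decreasing $c$, we may then assume that $S$ exceeds any given absolute constant.

Take $t=\min\{k,\lfloor\frac15\log S\rfloor\}$. By (12), the expected number of $b\in\Omega$ with $\Gamma_b\ge t/8$ is at least $N/\sqrt S\ge8\log L$. By Chernoff's bound, there are at least $r=\lfloor\frac14\log_2L\rfloor$ such blocks with probability at least $1-L^{-1}$.

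Classify the $L$ columns by the quadrants of their values on these $r$ blocks. Since $L4^{-r}\ge S$, some class contains $S$ columns. Their normalized indicator $x$ satisfies $\|A_{k,N}x\|_2^2\ge rtS/(16N)$, which exceeds $2$ if $c$ is small. ∎

*Lemma 8:* Let $U$ be unitary with $\mu_U=1$, and put $X=\sqrt p\,U$. Suppose that $p^{-1}\|Xz\|_4^4\le10$ whenever $\|z\|_2\le1$ and $\|z\|_1\le2\sqrt S$. Then $A_{1,n}\in RIP(S,\delta)$ with probability at least $1-p^{-1}$ whenever $C\delta^{-9}S\log p\le n\le p$.

*Proof:* See the Appendix. ∎

*Proof of Theorem 2:* We give one construction for each term. The first suffices when $\mu^2\le\max\{36,\min\{k,\log S\}\}$, and the second suffices otherwise. All $o(1)$ terms refer to $p\to\infty$ with $\delta$ fixed, uniformly in the other parameters.

*The term $\min\{k,\log S\}$.* Let $H$ be the Paley Hadamard matrix of order $m$. Call a quadruple of indices *paired* if it splits into two pairs of equal indices. Weil's bound [10, Theorem 5.41] states that the quadratic character, summed over the values of a squarefree polynomial of degree $d\ge1$ on $\mathbb F_q$, has modulus at most $(d-1)\sqrt q$. Together with orthogonality, it gives
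$$\Big|\sum_bH_{b,j_1}H_{b,j_2}H_{b,j_3}H_{b,j_4}\Big|\le C\sqrt m$$
whenever $(j_1,\dots,j_4)$ is not paired.

For signs $\phi_{b,l}$ and indices $t,l\in\mathbb Z_k$, define
$$X_{(b,t),(l,j)}=e^{2\pi\mathrm itl/k}\phi_{b,l}H_{b,j},\qquad U^0=X/\sqrt p,$$
where $b$ is the block index. Then $U^0$ is unitary and has coherence one. By Hoeffding's inequality and a union bound, we can choose $\phi$ so that
$$\Big|\sum_b\prod_{v=1}^4\phi_{b,l_v}H_{b,j_v}\Big|\le C\sqrt{m\log p}$$
whenever $(l_1,\dots,l_4)$ is not paired.

Now expand $p^{-1}\|Xz\|_4^4$. There are nine ways to pair both the $l$'s and the $j$'s, and each contributes at most $\|z\|_2^4$ by Cauchy–Schwarz. The two bounds above cover all remaining terms, so
$$p^{-1}\|Xz\|_4^4\le9\|z\|_2^4+C\sqrt{\log p/m}\;\|z\|_1^4.$$
Since $k,S\le p^{1/20}$, Lemma 8 applies and gives (i), with probability $1-p^{-1}$. The $m$ columns with $l=0$ are constant on blocks, so Lemma 7 gives (ii).

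*The term $\mu^2$.* We replace a few columns of $U^0$ by columns that are large on a small fraction of the blocks. Set
$$\nu=\mu/2\ge3,\qquad P=\lfloor p^{1/10}\rfloor,\qquad\rho=\frac1m\Big\lfloor\frac{0.8\,\delta m}{\nu^2S}\Big\rfloor.$$
Call the first $\rho m$ blocks, and their rows, *special*. Define $\nu_0>0$ by $\rho\nu^2+(1-\rho)\nu_0^2=1$. Then
$$1-0.4\delta\le(1-\rho)\nu_0^2\le\nu_0^2\le1.$$
Let $\Xi$ be a $p\times P$ matrix of independent signs. Obtain $G$ from $\Xi/\sqrt p$ by multiplying the special rows by $\nu$ and the others by $\nu_0$. Write $U^0=[U',U'']$, where $U'$ has $P$ columns.

First, we correct $[G,U'']$ to a unitary matrix. By Hoeffding's inequality, with probability $1-o(1)$ all entries of $G^{\mathsf H}G-I$ and $G^{\mathsf H}U^0$ have modulus at most $\tau=C\log p/\sqrt p$. Define
$$G_1=(I-U'U'^{\mathsf H})G,\qquad G_2=G_1(G_1^{\mathsf H}G_1)^{-1/2},\qquad R=G_2-U'.$$
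Since $R^{\mathsf H}R=2I$, the matrix
$$U=(I-RR^{\mathsf H})U^0=[G_2,\ U''-RG_2^{\mathsf H}U'']$$
is unitary. The entries of $\sqrt p(G_1-G)$ are at most $P\tau$ in modulus, and $\|G_1^{\mathsf H}G_1-I\|_2\le2P\tau$. The rows of $\sqrt p\,G_1$ and $\sqrt p\,R$ have norm at most $C\nu\sqrt P$, while the columns of $G_2^{\mathsf H}U''$ have norm at most $2\sqrt P\tau$. Consequently,
$$\sqrt p\,\big\|U-[G,U'']\big\|_{\max}\le C\nu P^{3/2}\tau\le p^{-1/4}.$$
Thus $\mu_U\le\mu$. In either sampling scheme, the correction changes $\|Ax\|_2$ by at most $\sqrt{kS}\,p^{-1/4}=o(1)$ on $\Sigma_S$. It therefore suffices to analyze $[G,U'']$.

Second, consider single rows. Let $\tilde A$ be the normalized $n$-row sample of $[\Xi/\sqrt p,U'']$. If $c_2$ is large, its $U''$ part lies in $RIP(S,\delta/1000)$ with probability at least $1-p^{-1}$. Fix such a sample. For fixed $x\in\Sigma_S$, apply Bernstein's inequality to the part of $\|\tilde Ax\|_2^2$ that is quadratic in $\Xi$, and Hoeffding's inequality to the cross term. This gives $\big|\|\tilde Ax\|_2^2-1\big|\le\delta/100$ except with probability $4e^{-c\delta^2n}$. A union bound over $1/4$-nets of the $\binom pS$ coordinate spheres gives $\tilde A\in RIP(S,\delta/20)$ except with probability $e^{-c\delta^2n}$. These last probabilities sum to $o(1)$ over $n\ge c_2S\log p$.

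The expected number of sampled special rows is $\rho n\ge\delta c_2$. By Chebyshev's inequality, their number is at most $1.1\rho n$ with probability at least $0.95$ if $c_2$ is large. They then contribute at most $1.1\rho\nu^2S\le0.88\delta$ to any $\|A_{1,n}x\|_2^2$, and at most $0.1\delta$ in $\tilde A$. On the other rows, $A_{1,n}$ is $\tilde A$ with its first $P$ columns scaled by $\nu_0$. Hence
$$1-0.55\delta\le\|A_{1,n}x\|_2^2\le1+0.93\delta\qquad\text{for all }x\in\Sigma_S.$$
By Markov's inequality, (i) holds for all but a fraction $o(1)$ of the matrices $\Xi$.

Finally, consider $N=\lfloor c\log p/\rho\rfloor$ mixed rows, so that $N\ge c'\mu^2S\log p$ for an absolute $c'>0$. With probability $1-o(1)$, the sample contains $N'=(1+o(1))\rho N$ special blocks. A sum of $k\ge2$ signs is at least $\sqrt{2k}$ with probability at least an absolute constant $c_4>0$. Indeed, this probability is positive for each $k$ and has a positive limit.

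Choose $c$ so that $Pc_4^{N'}\ge p^{0.07}$. With probability $1-o(1)$, there are then $S$ columns of $\Xi$ whose inner product with $\varepsilon_b$ is at least $\sqrt{2k}$ on every sampled special block $b$. Let $x$ be the normalized indicator of the first $S$ such columns.

The special blocks contribute at least $2\nu^2SN'/N=1.6\delta-o(1)$ to $\|A_{k,N}x\|_2^2$. The choice of $x$ is independent of the nonspecial rows of $\Xi$. By Chebyshev's inequality, the other blocks therefore contribute $(1-\rho)\nu_0^2+o(1)$ with probability $1-o(1)$. Altogether,
$$\|A_{k,N}x\|_2^2\ge1+1.2\delta-o(1).$$
Thus (ii) also holds for all but a fraction $o(1)$ of the matrices $\Xi$. Fixing a $\Xi$ with all the required properties completes the proof. ∎

## IV. APPLICATION: PILOTS FOR SPARSE MULTIPLE-ANTENNA CHANNELS

### A. Problem Setup

Consider an OFDM channel with $N_o$ subcarriers, $L\le N_o$ taps and $N_T$ transmit antennas. The training scheme of [1] sends independent sign vectors on $N$ random pilot subcarriers. At each receive antenna, the sensing matrix $X$ has rows
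$$N^{-1/2}\,\varepsilon_b^{\mathsf T}(u_b^{\mathsf T}\otimes A_T^*),\qquad b\in\Omega,$$
where $u_b=(e^{-2\pi\mathrm ib\ell/N_o})_{\ell=0}^{L-1}$ and $A_T$ is the unitary Fourier matrix of order $N_T$. This is Definition 2 with $m=N_o$, $k=N_T$, $p=N_oN_T$ and $\kappa_k=S$.

Let $X_0$ consist of the $L$ columns of $X$ that correspond to the constant column of $A_T^*$. It is the sensing matrix for channels confined to a single transmit direction.

### B. Reduction to One Antenna or One Direction

*Theorem 4:* Let $2\le S\le\sqrt L$, $\delta\in(0,1)$ and $N\le N_o$. Then $X\in RIP(S,\delta)$ with probability at least $1-p^{-1}$ under either of the following conditions.

(a) With $n$ random pilots, the single-antenna matrix lies in $RIP(S,1/2)$ with probability at least $1/2$, and
$$N\ge C\delta^{-9}\big(n\min\{N_T,\log S\}+S\log p\big).$$

(b) With $n$ random pilots, $\mathbb E\sup_{v\in\Sigma_S}\|X_0v\|_2^2\le3$, and
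$$N\ge C\delta^{-9}(n+S\log p).$$

Conversely, for any set of at most $cS\log L\cdot\min\{N_T,\log S\}$ pilots, $X\notin RIP(S,1/2)$ with probability at least $1-L^{-1}$.

*Proof:* Split $x$ into its components $x_j\in\mathbb C^L$, one for each transmit direction. Then $m\|U_bx\|_2^2=\sum_j|u_b^{\mathsf T}x_j|^2$. Each $x_j$ is $S$-sparse, so the suprema defining $B$ and $B_0$ are attained in a single direction.

In case (a), the argument for (11) gives $B_0(n)\le3n+3S\le Cn$. Lemma 6 and Theorem 3 then apply.

In case (b), (12) shows that $\chi^{(1)}$ is stochastically dominated by $32\Gamma_b+4$. Since $\mathbb E\Gamma_b=1$, Jensen's inequality gives
$$B(n)\le36\,\mathbb E\sup_{v\in\Sigma_S}\sum_b\zeta_b\Gamma_b|u_b^{\mathsf T}v|^2,$$
where the $\zeta_b$ are Bernoulli$(n/m)$. A uniformly random set of size $t$ can be covered by $\lceil t/n\rceil$ sets, each uniformly distributed among the sets of size $n$. The expected number of covering sets here is at most two, so $B(n)\le216n$. Theorem 3 applies again.

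The converse is Lemma 7. ∎

The expectation bound in (b) is also necessary: it holds whenever $n$ pilots give the RIP with probability $1-p^{-1}$, because $\|X_0v\|_2^2\le p$ always. Thus, up to constants and the additive term $S\log p$, the pilot requirement is determined by an upper bound in one transmit direction.

## V. DISCUSSION

We have determined the largest cost of mixing for a fixed unitary matrix. Three limitations should be noted. First, we have not optimized the factor $\delta^{-9}$. Second, the example for the term $\mu^2$ uses a constant success probability, and we show only that it exceeds the prescribed $\delta$ by a constant factor. We do not know whether this term is needed at confidence $1-p^{-1}$. Third, our lower bounds concern the RIP, and do not assert that a particular recovery algorithm fails.

The closest earlier work is [1]. Dividing its bound by (1) gives a cost of $O(\mu^2\log^2p\log^2S)$. The chaos inequality of Krahmer, Mendelson and Rauhut [11] leads to $O(\mu^2S\log^2S\log^2p)$ rows for related block-diagonal and modulated matrices [12], [13]. No bound in terms of coherence alone can give (2) in this way. Even the sharp single-row count of [6], if transferred to mixed rows and divided by (1), would leave a factor of $\log S$ for fixed $k$ and $\mu=1$. In the other direction, we make no claim that our results give the best bound in terms of coherence alone.

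Nelson, Price and Wootters [14] showed that signed sums of *independently sampled* rows improve on the guarantees then available for single rows. There is no conflict with Theorem 2, where the blocks are prescribed and their rows may be correlated.

Several ideas in the proofs come from elsewhere. Lemma 3 is related to the Park–Pham theorem on selector processes [15]. Its use of a planted set observed in noise follows the Bayesian proof of the spread lemma [16]. Related estimation arguments have been used for the majorizing measure and Bernoulli theorems [17], [18]. Weighting information across scales appears in [19], Lemma 1 is an analogue of Talagrand's chopping maps (see [20]), and (8) is the coordinatewise entropy argument familiar from Marton's work [21]. The proof of Lemma 8 adapts the entropic descent of [6], and $U^0$ is a Hadamard matrix of Diţă's type [22].

## APPENDIX

### PROOF OF LEMMA 1

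By successive randomized quantile transforms, we can enlarge the probability space to carry independent copies $\chi_a\ge T_a$ of $\chi^{(q)}$. It therefore suffices to bound $\mathbb E\sup_x\sum_{a\in F(x)}w_a\chi_a$.

Let $\vartheta_i(x)=\theta_s$ if $(s,i)\in F(x)$, and let $\vartheta_i(x)=0$ if there is no such $s$. We show that replacing the contribution of one index $i$ by $2\chi_i\vartheta_i(x)$ cannot decrease the expected supremum. Doing so for every $i$ proves the lemma, since $\vartheta_i\le2e_i$.

Condition on the other contributions, and let $\psi(x)$ be their sum, shifted so that $\sup\psi=0$. For $t\ge0$, put
$$g(t)=\sup_x\big(\psi(x)+2t\vartheta_i(x)\big)\ge0,\qquad\psi_s=\sup\{\psi(x):(s,i)\in F(x)\}.$$
Before the replacement, the supremum is at most $\sum_s(\psi_s+\theta_s\chi_{(s,i)})_+$. For fixed $t$, we have
$$\psi_s+t\theta_s\le\min\{t\theta_s,\ g(t)-t\theta_s\}.$$
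Only scales with $t\theta_s<g(t)$ can give positive terms. If $u$ is the largest such value of $t\theta_s$, then its term is at most $g(t)-u$, and the later terms sum to at most $u$. Hence $\sum_s(\psi_s+t\theta_s)_+\le g(t)$. Integrating against the law of $\chi^{(q)}$ proves the claim. ∎

### PROOF OF LEMMA 2

Write $V_i=V_i'+V_i''$, where $V_i'$ keeps the $S$ columns of largest norm. Then $\|V_i'\|_F^2\le\theta_0$, and each column of $V_i''$ has squared norm at most $\theta_0/S$. Put
$$v'=\sum_ac_a^*V_i'^{\mathsf H}d_a,\qquad v''=\sum_ac_a^*V_i''^{\mathsf H}d_a,\qquad Q=\sum_a|c_a|^2.$$
The sum in the lemma has modulus at most $\|v'\|_2+\sqrt S\|v''\|_\infty$.

The hypothesis implies that $d_a$ is conditionally centered, with $\mathbb E[|v^{\mathsf H}d_a|^2\mid\text{past}]\le4\|v\|_2^2$. Orthogonality of martingale differences gives $\mathbb E\|v'\|_2^2\le4\theta_0\mathbb EQ$.

Let $z$ be any of the at most $4p$ variables $\pm\operatorname{Re}v''_j$ and $\pm\operatorname{Im}v''_j$. Iterating the hypothesis gives $\mathbb E\exp(\lambda z-\lambda^2\theta_0Q/S)\le1$ for $\lambda>0$. Therefore
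$$\mathbb E\max z\le\frac{\lambda\theta_0\mathbb EQ}S+\frac{\log(4p)}\lambda.$$
Optimizing over $\lambda$ completes the proof. ∎

### PROOF OF LEMMA 8

Let $X_1,\dots,X_n$ be independent uniform rows of $X$. We prove that, for every $n$,
$$\mathbb E\sup_{x\in\Sigma_S}\sum_i|X_ix|^2\le C(n+S\log p). \tag{13}$$
A Bernoulli$(r/p)$ sample can be coupled to lie inside a sample of Poisson$(2r)$ independent rows. Thus (13) gives $B(r)\le Cr$ for $k=1$ and $r=S\log p$, and the lemma follows from Theorem 3.

Consider probability vectors $\pi$ on the $4p$ points obtained by multiplying a standard basis vector by $\pm2\sqrt S$ or $\pm2\mathrm i\sqrt S$. Let $\mathcal K$ be the convex set of those whose mean $z(\pi)$ satisfies $\|z(\pi)\|_2\le1$. The maximizer $x$ in (13) equals $z(\pi^*)$ for some $\pi^*\in\mathcal K$.

Start from the uniform $\pi$. For each power of two $\lambda\in[2,S]$, in decreasing order, make one pass through the rows. Make a *correction* at row $i$ if
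$$|X_ix|\ge4\sqrt\lambda\quad\text{and}\quad|X_iz(\pi)|\le\sqrt\lambda.$$
To correct, choose $\upsilon\in\{\pm1,\pm\mathrm i\}$ with $\operatorname{Re}(\upsilon X_ix)\ge2\sqrt\lambda$. Then replace $\pi$ by the minimizer of $\mathrm{KL}(\pi'\|\pi)$ over
$$\{\pi'\in\mathcal K:\operatorname{Re}(\upsilon X_iz(\pi'))\ge2\sqrt\lambda\}.$$

This convex set contains $\pi^*$. Csiszár's inequality [23] gives $\mathrm{KL}(\pi^*\|\pi)-\mathrm{KL}(\pi^*\|\pi')\ge\mathrm{KL}(\pi'\|\pi)$ for the minimizer $\pi'$. The right side is at least $\lambda/(8S)$ by Pinsker's inequality. If $N_\lambda$ counts the corrections in pass $\lambda$, it follows that
$$\sum_\lambda\lambda N_\lambda\le8S\log(4p). \tag{14}$$

Fix $\lambda$. A *record* $\mathcal R$ is a list of corrections $(\lambda',i,\upsilon)$ with $\lambda'\ge\lambda$, containing at most one for each $(\lambda',i)$. Replaying a fixed record determines the iterates from the listed rows alone. If an update has no solution of finite relative entropy, the replay skips it. Let $h(\mathcal R)$ count the unlisted rows for which $|X_iz(\pi)|^2>\lambda$ when pass $\lambda$ reaches them.

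Given the listed rows, these events are independent, and each has probability at most $10\lambda^{-2}$. Hence
$$\mathbb E\lambda^{h(\mathcal R)/2}\le\exp(10n\lambda^{-3/2}).$$
Give $\mathcal R$ the weight $\prod_{(\lambda',i,\upsilon)\in\mathcal R}\lambda'^{-2}$. The weights of all records sum to at most $\prod_{\lambda'\ge\lambda}(1+4\lambda'^{-2})^n\le e^{6n/\lambda^2}$. Summing over records and applying Jensen's inequality, we find that the actual record satisfies
$$\mathbb E\Big[\tfrac12h(\mathcal R)\log\lambda-2\sum_{\lambda'\ge\lambda}N_{\lambda'}\log\lambda'\Big]\le16n\lambda^{-3/2}.$$

Every row with $|X_ix|^2\ge16\lambda$ is either listed or counted by $h(\mathcal R)$. Therefore
$$\mathbb E\,\#\{i:|X_ix|^2\ge16\lambda\}\le Cn\lambda^{-3/2}+5\,\mathbb E\sum_{\lambda'\ge\lambda}N_{\lambda'}\frac{\log\lambda'}{\log\lambda}.$$
Multiply by $32\lambda$ and sum over $\lambda$, using $\sum_{\lambda\le\lambda'}\lambda/\log\lambda\le C\lambda'/\log\lambda'$ and (14). Since $|X_ix|^2\le S$, this accounts for all rows with $|X_ix|^2\ge32$. The other rows contribute at most $32n$, and (13) follows. ∎
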